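\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{Learning Intersections of Polynomial Thresholds\\ with Random Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider learning an intersection of $k$ polynomial threshold functions of degree $q$ from Gaussian examples in $\R^d$. Such classifiers are computed by networks of arbitrary width with polynomial activations and a final min-pooling unit. For $q=2$ and every fixed $k$, we give an algorithm that reaches error $\epsilon$ in time $d^{O(k)}\poly(1/\epsilon)$. It needs no margin, norm bound or non-degeneracy condition. This answers a question of Diakonikolas, Kane, Ma, Ren and Tran, whose algorithm takes time $d^{O(k)}\exp(O(\log^3(1/\epsilon)))$. For every fixed degree $q$, the same algorithm runs in time $d^{O(kq)}\exp(O(\log^2(1/\epsilon)))$. For $q\geq3$, the best earlier bound known to us is $d^{O(1/\epsilon^2)}$. The algorithm finds a polynomial that nearly vanishes on the decision boundary. It then classifies a point by joining it to training examples along curves in random low-dimensional subspaces. The guarantees persist under random label flips, and under adversarial label noise at a rate that does not depend on the dimension.
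\end{abstract}

\section{Introduction}

Intersections of threshold functions are among the simplest classifiers for which training is not known to reduce to a convex program. Given polynomials $P_1,\dots,P_k$ of degree at most $q$ on $\R^d$, their intersection is the classifier
\begin{align}\label{eqn:target}
f(x) := \ind[P_1(x)\geq 0,\dots,P_k(x)\geq 0].
\end{align}
For $q=1$ this is an intersection of halfspaces. For $q=2$ it is computed by a network with one layer of quadratic activations, $k$ affine read-outs and a min-pooling unit. The hidden layer can have any width, so $f$ need not depend on a low-dimensional projection of $x$. Deeper polynomial networks correspond to larger $q$. A single polynomial threshold can be learned by linear programming. The difficulty begins at $k=2$, because a negative example does not reveal which inequality it violates.

\citet{zhang2015learning} show that norm-bounded neural networks can be learned in $\poly(d,1/\epsilon)$ time when they separate the data with a constant margin. By a reduction from intersections of halfspaces, they also show under a cryptographic assumption that the running time cannot be polynomial in the inverse margin. A constant margin is a strong requirement. For Gaussian inputs it fails for every non-trivial classifier of the form~\eqref{eqn:target}, and a learner with small error must handle points very close to the boundary. This leads to the question of which wide networks can be learned in $\poly(d,1/\epsilon)$ time with no margin at all.

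For the class~\eqref{eqn:target} under Gaussian inputs, the strongest result is due to \citet{diakonikolas2026beyond}. They learn the case $q=2$ in time $d^{O(k)}\exp(O_k(\log^3(1/\epsilon)))$. They leave open whether, for fixed $k$, the time can be polynomial in both $d$ and $1/\epsilon$.

\subsection{Our contributions}

Our main result, Theorem~\ref{theorem:main}, answers this question affirmatively. It shows that an intersection of $k$ quadratic threshold functions can be learned to error $\epsilon$ in time $d^{O(k)}(1/\epsilon)^{C}$, where $C$ depends only on $k$. The polynomials are arbitrary. They may have repeated or shared factors, exactly or approximately, and the positive region may be thin or disconnected.

The same algorithm works in every degree $q$, with running time $d^{O(kq)}\exp(C\log^2(1/\epsilon))$ for a constant $C=C(k,q)$. To our knowledge, this is the first algorithm for $q\geq 3$ in which the exponent of the dimension does not grow with $1/\epsilon$. Both results allow adversarial label noise. For $q=2$, a noise rate $\eta$ leads to error at most $\eta^{1/C}$ in every dimension. Both also allow labels that are flipped at random with any known probability below $1/2$ (Corollary~\ref{coro:flip}).

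The algorithm never recovers the polynomials $P_i$ or a subspace of relevant features. Its first stage (Algorithm~\ref{alg:barrier}) uses moments of degree $O(kq)$ to compute a non-negative polynomial $W$. Theorem~\ref{theorem:barrier} shows that $W$ acts as a barrier: a random arc on which $W$ stays large almost never joins points with different labels. The second stage (Algorithm~\ref{alg:link}) tries to join a test point to training examples by chains of such arcs. The main geometric fact is Proposition~\ref{prop:quadratic}. For quadratics, a typical point can be moved to an independent point, while all the $P_i$ stay nearly constant, inside a random subspace of dimension only $3k+4$. The subspace admits such a motion with probability polynomial in $\epsilon$.

We do not obtain polynomial dependence on $1/\epsilon$ for $q\geq3$, and we do not treat Boolean combinations other than intersections. The exponent $C$ is large, and we make no attempt to estimate it.

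\subsection{Related Work}

\subsubsection{Learning intersections}

A constant number of halfspaces can be intersected without losing polynomial-time learnability when the input is uniform on a ball~\citep{blum1997learning} or Gaussian~\citep{vempala2010learning,diakonikolas2018learning}. The Gaussian algorithms recover the span of the normal vectors and search within it. Under arbitrary distributions, the best known bounds for two halfspaces are exponential in about $\sqrt d$~\citep{alman2026learning,lu2026learning}.

For higher degrees the general method is polynomial regression. The analysis of \citet{klivans2008learning}, together with the surface-area bound of \citet{kane2011gaussian}, gives time $d^{O(k^2q^2/\epsilon^2)}$. \citet{diakonikolas2026beyond} obtain their bound for $q=2$ by finding the influential linear directions, then finding a small space of quadratic features, and finally minimizing a hinge loss. They also prove that statistical query algorithms need $d^{\Omega(k)}$ resources for this class.

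\subsubsection{Learning neural networks}

\citet{livni2014computational} study networks with polynomial activations, whose output is a single polynomial. \citet{zhang2015learning} treat general Lipschitz activations under arbitrary distributions, at a cost exponential in the inverse margin. \citet{chen2021learning} learn ReLU networks of bounded size from Gaussian inputs with real-valued labels. They rely on the fact that such a network depends on few linear directions.

\subsubsection{Origins of the techniques}

The use of Stokes' formula to recover an algebraic boundary from exact moments is due to \citet{lasserre2015algebraic}. \citet{diakonikolas2026beyond} use Gaussian integration by parts to certify influential directions. They observe that the derivative of $\prod_iP_i$ has the sign of the jump of $f$, and for quadratics they handle degenerate roots through discriminants and resultants. Our first stage builds on these ideas. We handle all degeneracies in all degrees by one induction on root multiplicities, made quantitative by the {\L}ojasiewicz inequality. In the second stage, the cube configuration is found by a doubling argument of the kind used in Euclidean Ramsey theory~\citep{frankl1990partition}. The passage to a vertex of a polytope is a diagonal form of rank reduction for quadratic maps~\citep{barvinok1995problems}.

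\section{Preliminaries}

We begin with the learning model, and then state the classical results that the proofs use. Let $\cF_{k,q}$ be the class of functions~\eqref{eqn:target}. The learner receives independent pairs $(x,y)\in\R^d\times\{0,1\}$, where $x$ follows the standard Gaussian measure $\mu$. For a target $f\in\cF_{k,q}$, the \emph{noise rate} is $\Prob[y\neq f(x)]$. We assume nothing else about the labels.

For a function $U$ of standard Gaussian variables, $\|U\|_p$ denotes its $L^p$-norm and $\|U\|:=\|U\|_2$. The Euclidean norm of a vector is $|u|$. A zero polynomial in~\eqref{eqn:target} can be replaced by the constant $1$, so we may assume that $\|P_i\|=1$ for every $i$. We write
\[
D:=kq \qquad\mbox{and}\qquad Q:=P_1P_2\cdots P_k .
\]
The letters $C$ and $c$ denote positive constants that depend only on $(k,q)$ and may change from line to line. They never depend on $d$. Running times are measured in real arithmetic, with access to Gaussian random variables and to eigendecompositions at polynomial cost.

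\paragraph{Gaussian polynomials:}
Polynomials of bounded degree are neither too spread out nor too concentrated, whatever the number of variables.

\begin{lemma}\label{lemma:poly}
Let $U\neq0$ be a polynomial of degree at most $m\geq1$ in standard Gaussian variables. Then $\|U\|_p\leq (p-1)^{m/2}\|U\|$ for $p\geq 2$. Moreover, $\Prob[\,|U|\leq t\|U\|\,]\leq K m\,t^{1/m}$ for $t>0$, where $K$ is an absolute constant.
\end{lemma}

\noindent The two statements are due to \citet{nelson1973free} and \citet{carbery2001distributional}. The first gives $\|UV\|\leq C\|U\|\|V\|$ for polynomials of degree $O(D)$, and in particular $\|Q\|\leq C$.

\paragraph{Correlated Gaussians:}
Jointly Gaussian vectors $X,Y$ are \emph{$\rho$-correlated} if both are standard and $\E[XY^T]=\rho I$.

\begin{lemma}\label{lemma:correlated}
If $X,Y$ are $\rho$-correlated with $|\rho|<1$, then every measurable set $B$ satisfies
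\[
\mu(B)^{2/(1-|\rho|)}\;\leq\;\Prob[X\in B,\ Y\in B]\;\leq\;\mu(B)^{2/(1+|\rho|)}.
\]
\end{lemma}

\noindent These are the two-set forms of reverse hypercontractivity~\citep{borell1982positivity,mossel2006non} and of hypercontractivity. For $\rho<0$ they are applied to the sets $B$ and $-B$.

\paragraph{Real algebraic geometry:}
A set is \emph{semi-algebraic} if it is a finite Boolean combination of polynomial inequalities, and a function is semi-algebraic if its graph is. By the Tarski--Seidenberg theorem, the definition may also use quantifiers over real variables. We need the following global {\L}ojasiewicz inequality~\citep[Theorem 2.6.6 and Proposition 2.6.2]{bochnak1998real}.

\begin{lemma}\label{lemma:loj}
Let $Z$ be a closed semi-algebraic set, and let $u,v:Z\to[0,\infty)$ be continuous semi-algebraic functions such that $u(\zeta)=0$ implies $v(\zeta)=0$. Then there are $N\geq2$ and $K$ such that $v(\zeta)^N\leq K(1+|\zeta|)^K u(\zeta)$ for all $\zeta\in Z$.
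\end{lemma}

\noindent We also use the bound of \citet{milnor1964betti}.

\begin{lemma}\label{lemma:milnor}
The common zero set of polynomials of degree at most $e$ on $\R^m$ has at most $e(2e-1)^{m-1}$ connected components.
\end{lemma}

\paragraph{Orthogonal pairs:}
Let $\nu$ be the uniform probability measure on the sphere $\sph^{r-1}$.

\begin{lemma}\label{lemma:fr}
There is an absolute constant $c_0\in(0,1)$ with the following property. If $r$ is a multiple of $4$ and a measurable set $E\subset\sph^{r-1}$ contains no two orthogonal vectors, then $\nu(E)\leq e^{-c_0r}$.
\end{lemma}

\noindent \citet{frankl1987forbidden} prove this for subsets of the cube $\{\pm1/\sqrt r\}^r$. Averaging over random rotations of the cube gives the statement for the sphere.

\section{Learning the Decision Boundary}\label{sec:boundary}

The first stage looks for a polynomial that is small on the boundary of the positive region. We probe the boundary with random circles.

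\subsection{A linear equation for the boundary}

Let $x,z$ be independent standard Gaussian vectors, and define
\[
x_\theta:=x\cos\theta+z\sin\theta,\qquad z_\theta:=-x\sin\theta+z\cos\theta .
\]
The pair $(x_\theta,z_\theta)$ has the same law for every $\theta$. For a fixed $\theta_0\in(0,\pi)$, we call $\{x_\theta:0\leq\theta\leq\theta_0\}$ a \emph{Gaussian arc}. For a polynomial $U(x,z)$, let
\[
\partial U:=\langle z,\nabla_xU\rangle-\langle x,\nabla_zU\rangle,
\qquad\mbox{so that}\qquad
(\partial U)(x_\theta,z_\theta)=\frac{d}{d\theta}U(x_\theta,z_\theta).
\]
If $U$ has degree at most $m$, then so does $\partial U$, and $\theta\mapsto U(x_\theta,z_\theta)$ is a trigonometric polynomial of degree at most $m$. Parseval's identity then gives $\|\partial U\|\leq m\|U\|$.

Almost surely, $\theta\mapsto f(x_\theta)$ is a step function whose jumps occur at zeros of $Q(x_\theta)$. Let $s(\theta)=\pm1$ be the sign of a jump. Averaging over $\theta$ and integrating by parts yields
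\begin{align}\label{eqn:stokes}
\E[f(x)\,\partial U(x,z)]=-\frac{1}{2\pi}\,\E\sum_{\mathrm{jumps}\ \theta}s(\theta)\,U(x_\theta,z_\theta).
\end{align}
Let $\mathcal P$ be the space of polynomials $R(x)$ of degree at most $D$, and let $\mathcal V$ be the space of polynomials $V(x,z)$ of degree at most $6D$. Both carry the Gaussian inner product. For $g\in L^2(\mu)$, define a linear map $A_g:\mathcal P\to\mathcal V$ by
\begin{align}\label{eqn:operator}
\langle A_gR,V\rangle:=\E[g(x)\,\partial(RV)(x,z)].
\end{align}
Equation~\eqref{eqn:stokes} shows that $A_fQ=0$. The map $A_f$ depends only on the Hermite coefficients of $f$ of degree at most $7D$, so it can be estimated from examples.

\subsection{Constructing a barrier}

Algorithm~\ref{alg:barrier} computes an approximate kernel $\cK$ of $A_f$. An element of $\cK$ may vanish on surfaces that have nothing to do with the target. To remove these, the algorithm takes a weighted sum of squares of elements of $\cK$, chosen by Frank--Wolfe steps on the objective $\E\log(\tau+W)$. The step size is $\alpha=c\tau^2$ for a sufficiently small constant $c$.

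\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Labeled examples; parameters $\xi$ and $\tau$.}
\begin{enumerate}
\item Compute a polynomial $g$ within $L^2$-distance $\xi/2$ of the projection of $\E[y\mid x]$ onto polynomials of degree at most $7D$.
\item Let $\cK\subset\mathcal P$ be spanned by the eigenvectors of $A_g^*A_g$ with eigenvalue at most $\xi$.
\item Set $W:=0$ and repeat the following. Estimate the quadratic form $R\mapsto\E[R^2/(\tau+W)]$ on $\cK$ to within $1/2$ in operator norm. If no eigenvalue of the estimate exceeds $5/2$, stop. Otherwise take a top unit eigenvector $R$ and set $W:=(1-\alpha)W+\alpha R^2$.
\end{enumerate}
\KwOut{The polynomial $W$.}
\caption{Learning a barrier polynomial}\label{alg:barrier}
\end{algorithm}

We call an arc \emph{open} if $W\geq\tau$ at all of its points. The next theorem says that open arcs preserve the label, and that arcs on which $|Q|$ is large are open.

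\begin{theorem}\label{theorem:barrier}
Let $0<\xi\leq\tau\leq1/2$ and $0<\delta<1/2$, and assume that the noise rate is at most $\xi^2/4$. With probability at least $1-\delta$, Algorithm~\ref{alg:barrier} returns a polynomial $W$ such that, for a fresh Gaussian arc of any fixed length and any $t\in(0,1)$:
\begin{enumerate}[(a)]
\item $\Prob[\mbox{the arc is open and $f$ differs at its endpoints}]\leq C\xi^{c}/\tau$;
\item $\Prob[\mbox{the arc is not open and $|Q|\geq t$ on all of it}]\leq C\tau^{1/4}/t^2$.
\end{enumerate}
The sample and time complexity are at most $C(d+1)^{O(D)}\poly(1/\xi)\log(1/\delta)$.
\end{theorem}

The proof is in Appendix~\ref{sec:proof-barrier}. For part (a), we have to rule out cancellation in the sum~\eqref{eqn:stokes}. Suppose that a jump is caused by a simple zero of $P_i$ at which the other polynomials are non-zero. Then $\partial P_i\prod_{j\neq i}P_j^2$ has the sign of the jump, so all such jumps contribute with the same sign. At a multiple or shared zero we use higher derivatives instead. The resulting test may have the wrong sign at less degenerate jumps, but $W$ has already been shown to be small there. This induction takes place on a single circle, which is described by a number of parameters depending only on $(k,q)$. For that reason Lemma~\ref{lemma:loj} makes it quantitative with no dependence on $d$.

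\section{Learning Intersections}\label{sec:link}

The barrier does not tell us which regions are positive, and there may be many regions. We label a test point by connecting it to training examples.

\subsection{Paths in random sections}

Let $G\in\R^{d\times r}$ have independent standard Gaussian entries, and let $x=Ge_1$ be its first column. We call $\{Gu:u\in\sph^{r-1}\}$ a \emph{random section} through $x$. For each fixed $u$ the point $Gu$ is standard Gaussian, and it is independent of $x$ when $u$ lies on the equator $\{u_1=0\}$.

\begin{definition}
The matrix $G$ has a \emph{$t$-path} if there is a continuous curve in $\sph^{r-1}$ from $e_1$ to the equator along which $|Q(Gu)|\geq 2t$. We say that $(r,t,\lambda)$ is \emph{$\epsilon$-good} for the target if
\[
\Prob[\,G\mbox{ has a $t$-path}\mid Ge_1=x\,]\geq\lambda
\]
for all $x$ outside a set of measure at most $\epsilon$.
\end{definition}

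\begin{proposition}\label{prop:quadratic}
Let $q\leq2$. There is a constant $C=C(k)$ such that $(3k+4,\epsilon^{C},\epsilon^{C})$ is $\epsilon$-good for every target and every $\epsilon\in(0,1/2)$.
\end{proposition}

The proof is in Appendix~\ref{sec:proof-quadratic}, and the idea is as follows. With polynomial probability, the section contains a cube $\{m+\sum_i\pm u_i\}$ with vertex $x$ on which every $P_j$ is nearly constant. Then $P_j(m+\sum_ic_iu_i)$ is nearly an affine function of the squares $c_i^2$. We can change these squares, keeping their sum and the $k$ affine functions fixed, until at most $k+1$ of them are non-zero. We then reverse the signs of the coordinates that have reached zero and retrace the motion. This ends at a distant vertex of the cube.

This argument is special to quadratics. For higher degrees we use sections of logarithmic dimension.

\begin{proposition}\label{prop:general}
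There is a constant $C=C(k,q)$ such that $(r,\epsilon^{C},1/2)$ with $r=4\lceil C\log(1/\epsilon)\rceil$ is $\epsilon$-good for every target and every $\epsilon\in(0,1/2)$.
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:proof-general}. Milnor's bound and hypercontractivity show that most points of a section lie in components of large measure. By Lemma~\ref{lemma:fr}, most points of such a component are orthogonal to another of its points.

\subsection{Classification by linking}

We measure distance on $\sph^{r-1}$ along geodesics. For $h\in(0,1/2]$, fix an $h$-net that contains $e_1$ and $e_2$ and has at most $(Cr/h)^r$ points. Such a net is obtained by normalizing the points of a grid. An \emph{edge} is the geodesic between two distinct net points at distance at most $3h$. The matrix $G$ maps each edge to a Gaussian arc. Define
\[
\mathrm{Link}(G):=\ind[\,\mbox{$e_1$ and $e_2$ are joined by a chain of edges whose images are open}\,].
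\]
Testing an edge amounts to checking the sign of a trigonometric polynomial of degree at most $2D$ on an interval, which Sturm's method does. Hence $\mathrm{Link}(G)$ can be computed by a graph search. Algorithm~\ref{alg:link} predicts $1$ when the test point is linked to enough positive examples.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Labeled examples; parameters $\xi,\tau,r,h,\kappa,n$.}
\begin{enumerate}
\item Compute $W$ by Algorithm~\ref{alg:barrier}.
\item Draw fresh examples $\{(x_i,y_i)\}_{i=1}^n$ and independent standard Gaussian matrices $H_1,\dots,H_n\in\R^{d\times(r-2)}$.
\end{enumerate}
\KwOut{$\fhat(x):=\ind\big[\frac1n\sum_{i=1}^n y_i\,\mathrm{Link}([x,x_i,H_i])\geq\kappa/2\big]$.}
\caption{Learning an intersection with random sections}\label{alg:link}
\end{algorithm}

For a sufficiently large constant $C=C(k,q)$, define
\begin{align}\label{eqn:T}
T(\epsilon):=\begin{cases}(1/\epsilon)^{C}&\mbox{if }q\leq2,\\ \exp\big(C\log^2(1/\epsilon)\big)&\mbox{if }q\geq3.\end{cases}
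\end{align}

\begin{theorem}\label{theorem:main}
Let $\epsilon,\delta\in(0,1/2)$ and $f\in\cF_{k,q}$, and assume that the noise rate is at most $1/T(\epsilon)$. With parameters that depend only on $(k,q,\epsilon,\delta)$, Algorithm~\ref{alg:link} returns a classifier such that
\[
\Prob_{x\sim\mu}[\fhat(x)\neq f(x)]\leq\epsilon\qquad\mbox{with probability at least $1-\delta$.}
\]
The sample size, the training time and the time to evaluate $\fhat$ are bounded by
\[
(d+1)^{O(kq)}\;T(\epsilon)\,\log(1/\delta),
\]
where the constant in $O(kq)$ is absolute.
\end{theorem}

\noindent The parameters and the proof are given in Appendix~\ref{sec:proof-main}. The cost is governed by the size of the net, which is $(1/\epsilon)^{O(r)}$. This explains the two cases in~\eqref{eqn:T}.

Since the label noise in Theorem~\ref{theorem:main} is arbitrary, the theorem is also an agnostic guarantee. Given a small upper bound $\eta$ on the noise rate, we may choose $\epsilon$ with $T(\epsilon)=1/\eta$. The error is then $\eta^{c}$ for $q\leq2$ and $\exp(-c\sqrt{\log(1/\eta)})$ for $q\geq3$. Random noise can be removed entirely, because both stages use the labels only through averages.

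\begin{corollary}\label{coro:flip}
Suppose that each label equals $1-f(x)$ with a known probability $\eta<1/2$, independently of $x$, and equals $f(x)$ otherwise. Then the conclusion of Theorem~\ref{theorem:main} can be achieved with the complexity bounds multiplied by $(1-2\eta)^{-2}$.
\end{corollary}

\noindent The proof is in Appendix~\ref{sec:proof-flip}.

\subsection{Dependence on the dimension}

\citet{diakonikolas2026beyond} prove the following lower bound for fixed $k$ and large $d$. Any statistical query algorithm that learns $\cF_{k,2}$ under $\mu$ to a constant error below $1/2$ must use a query of tolerance $d^{-\Omega(k)}$, or make $2^{d^{\Omega(1)}}$ queries. This is evidence that the factor $d^{O(k)}$ in Theorem~\ref{theorem:main} has the right exponent for $q=2$, up to a constant factor.

\section{Conclusion}

We have shown that intersections of a fixed number of quadratic threshold functions can be learned from Gaussian examples in time polynomial in $d$ and $1/\epsilon$. This gives a class of networks of unbounded width that is efficiently learnable without a margin or a bound on the weights. In every higher degree, the running time is polynomial in $d$ and quasi-polynomial in $1/\epsilon$.

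Two questions remain. The first stage is polynomial in every degree, so an analogue of Proposition~\ref{prop:quadratic} for $q\geq3$ would make the whole algorithm polynomial. We do not know whether it holds. We also do not know how to treat general Boolean functions of the thresholds. For those, the sign of a jump can depend on the other polynomials, and the proof of Theorem~\ref{theorem:barrier}(a) does not apply.

\appendix

\section{Proof of Theorem~\ref{theorem:barrier}}\label{sec:proof-barrier}

We first establish four properties of the output, and then deduce the two parts of the theorem from them.

The Hermite coefficients in step 1 are expectations of random variables with second moment at most one. The matrix entries in step 3, in an orthonormal basis of $\cK$, are expectations of random variables with second moment at most $C/\tau^2$. Median-of-means estimates therefore meet all the accuracy requirements for $\poly(1/\tau)$ rounds, with probability at least $1-\delta$ and within the stated complexity. We assume that they do.

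Consider an update in step 3. The function $F:=R^2/(\tau+W)$ satisfies $\E F\geq2$ and $\E F^2\leq C/\tau^2$. The new polynomial $W'$ satisfies $\tau+W'\geq(1-\alpha)(\tau+W)(1+\alpha F)$. Since $\log(1+u)\geq u-u^2/2$ for $u\geq0$, the choice $\alpha=c\tau^2$ gives
\[
\E\log(\tau+W')-\E\log(\tau+W)\geq\log(1-\alpha)+2\alpha-C\alpha^2/\tau^2\geq\alpha/2 .
\]
We always have $\E W\leq1$, so $\E\log(\tau+W)$ lies between $\log\tau$ and $\log(1+\tau)$. Thus there are at most $(2/\alpha)\log(1+1/\tau)$ updates.

The output has the form $W=\sum_ja_jR_j^2$, where the $R_j\in\cK$ have norm one, $a_j\geq0$ and $\sum_ja_j\leq1$. Together with the stopping rule, this gives
\begin{align}
&W\geq0,\qquad \deg W\leq2D,\qquad\|W\|\leq C,\label{eqn:W-basic}\\
&\E[R^2/(\tau+W)]\leq3\|R\|^2\quad\mbox{for all }R\in\cK.\label{eqn:W-max}
\end{align}

By Jensen's inequality, $\|\E[y\mid x]-f\|^2\leq\Prob[y\neq f(x)]\leq\xi^2/4$. Hence $g$ is within $\xi$ of the projection of $f$ onto degree at most $7D$. Since $\|\partial(RV)\|\leq C\|R\|\|V\|$, the operator norm of $A_g-A_f$ is at most $C\xi$. As $A_fQ=0$, we get $\|A_gQ\|\leq C\xi$. The projection $R_0$ of $Q$ onto $\cK$ therefore satisfies
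\begin{align}\label{eqn:R0}
\|Q-R_0\|\leq\|A_gQ\|/\sqrt\xi\leq C\sqrt\xi .
\end{align}
Finally, $\|A_fR_j\|\leq\sqrt\xi+C\xi$. If $V(x,z)$ has degree at most $5D$, then $R_jV\in\mathcal V$. Testing against $R_jV$ in~\eqref{eqn:operator} and summing over $j$ gives
\begin{align}\label{eqn:W-stokes}
\big|\E[f(x)\,\partial(WV)]\big|\leq C\sqrt\xi\,\|V\|\qquad\mbox{whenever }\deg V\leq5D.
\end{align}

\subsection{Proof of part (a)}

\paragraph{A single circle.}
Let $Z$ be the set of tuples $\zeta=(p_1,\dots,p_k,w)$ of real trigonometric polynomials with $\deg p_i\leq q$, $\deg w\leq2D$ and $w\geq0$. Identified with their coefficients, these tuples form a closed semi-algebraic set that depends only on $(k,q)$. Define
\[
\varphi(\theta):=\ind\big[\min_ip_i(\theta)>0\big],\qquad
\omega:=\prod_{i=1}^k\frac1{2\pi}\int_0^{2\pi}p_i(\theta)^2d\theta .
\]
Suppose that $\omega\neq0$. Then each $p_i$ has at most $2q$ zeros, counted with multiplicity. A \emph{jump} is a point $\theta$ at which $s(\theta):=\varphi(\theta+)-\varphi(\theta-)$ is non-zero. Its \emph{type} is the vector $m\in\{0,\dots,2q\}^k$, where $m_i$ is the order of vanishing of $p_i$ at $\theta$.

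Some $p_i$ changes sign at a jump, so some $m_i$ is odd. If $s(\theta)=1$, then every $p_i$ is positive just to the right of $\theta$. If $s(\theta)=-1$, then every $p_i$ is positive just to the left. In both cases,
\begin{align}\label{eqn:orientation}
s(\theta)\,p_i^{(m_i)}(\theta)>0\qquad\mbox{for every $i$ such that $m_i$ is odd.}
\end{align}
This is where we use that the target is an intersection.

List the vectors in $\{0,\dots,2q\}^k$ that have an odd entry as $m^1,\dots,m^J$, in non-decreasing order of the sum of their entries. For $m=m^j$, fix an index $i$ with $m_i$ odd and define
\[
v_j:=p_i^{(m_i)}\prod_{l=1}^k\big(p_l^{(m_l)}\big)^2,\qquad
S_j(\zeta):=-\omega\int_0^{2\pi}\varphi\cdot(wv_j)'\,d\theta .
\]
When $\omega\neq0$, integration by parts gives
\begin{align}\label{eqn:S-sum}
S_j(\zeta)=\omega\sum_{\mathrm{jumps}\ \theta}s(\theta)\,w(\theta)\,v_j(\theta).
\end{align}
The function $S_j$ is continuous on $Z$. At points with $\omega\neq0$ this follows from dominated convergence. At points with $\omega=0$ it follows because the integral is locally bounded. It is also semi-algebraic. Indeed, the sum~\eqref{eqn:S-sum} has at most $2D$ terms, and its value is defined by a first-order formula once $\theta$ is represented by $(\cos\theta,\sin\theta)$. Let $u_j:=\sum_{l\leq j}|S_l|$, with $u_0:=0$.

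\begin{lemma}\label{lemma:types}
If $u_{j-1}(\zeta)=0$, then $S_j(\zeta)\geq0$. If $u_j(\zeta)=0$ and $\omega\neq0$, then $w$ vanishes at all jumps of types $m^1,\dots,m^j$.
\end{lemma}

\begin{proof}
If $\omega=0$ then $S_j=0$, so assume that $\omega\neq0$. We use induction on $j$. Suppose that $u_{j-1}=0$. Then $w$ vanishes at the jumps of all earlier types. A type $m'$ that comes after $m=m^j$ has $m'_l>m_l$ for some $l$. At a jump of such a type we have $p_l^{(m_l)}=0$, and so $v_j=0$. Only the jumps of type $m^j$ remain in~\eqref{eqn:S-sum}, and at each of them $s\,v_j>0$ by~\eqref{eqn:orientation}. Since $w\geq0$, we conclude that $S_j\geq0$, with equality only if $w$ vanishes at all of these jumps.
\end{proof}

To detect arcs that violate part (a), let $p:=\min_ip_i$ and define
\[
b(\zeta):=\max\Big\{0,\ \sup_I\ \min\big\{\max_Ip,\ \max_I(-p),\ \min_Iw\big\}\Big\},
\]
where $I$ ranges over the closed arcs of the circle. This function is semi-algebraic. It is also continuous, being $1$-Lipschitz in the supremum norms of the $p_i$ and $w$. If $b>0$, then there is an arc on which $w>0$ and $p$ takes both signs. In that case $\omega\neq0$ and the arc contains a jump. By Lemma~\ref{lemma:types},
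\begin{align}\label{eqn:b-zero}
u_J(\zeta)=0\quad\Longrightarrow\quad b(\zeta)=0 .
\end{align}

\paragraph{A random circle.}
Now take $p_i(\theta)=P_i(x_\theta)$ and $w(\theta)=W(x_\theta)$. Each coordinate of $\zeta$ is a polynomial in $(x,z)$ of degree at most $2D$ and norm at most $C$. By Lemma~\ref{lemma:poly}, every fixed moment of $|\zeta|$ is bounded independently of $d$. Thus, for any fixed pair $u,v$ as in Lemma~\ref{lemma:loj}, H\"older's inequality gives
\begin{align}\label{eqn:loj-mean}
\E\,v(\zeta)\leq C\big(\E\,u(\zeta)\big)^{c}.
\end{align}

The quantity $\omega$ is a polynomial in $(x,z)$ of degree at most $2D$, and it is unchanged when $(x,z)$ is replaced by $(x_\theta,z_\theta)$. With $m$ and $i$ as in the definition of $v_j$, let
\[
V_j:=\omega\cdot\partial^{m_i}P_i\cdot\prod_{l=1}^k(\partial^{m_l}P_l)^2 .
\]
This polynomial has degree at most $2D+q+2D\leq5D$ and norm at most $C$, and $V_j(x_\theta,z_\theta)=\omega v_j(\theta)$. Almost surely $\varphi(\theta)=f(x_\theta)$ for all but finitely many $\theta$. Hence $\E S_j=-2\pi\,\E[f(x)\,\partial(WV_j)]$, and~\eqref{eqn:W-stokes} gives $|\E S_j|\leq C\sqrt\xi$.

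By Lemma~\ref{lemma:types}, inequality~\eqref{eqn:loj-mean} applies to $u=u_{j-1}$ and $v=\max\{0,-S_j\}$. Therefore
\[
\E|S_j|=\E S_j+2\,\E\max\{0,-S_j\}\leq C\sqrt\xi+C(\E u_{j-1})^c .
\]
Since $J$ depends only on $(k,q)$, induction gives $\E u_J\leq C\xi^c$. By~\eqref{eqn:b-zero} and~\eqref{eqn:loj-mean}, there is a constant $c_1>0$ such that $\E\,b\leq C\xi^{c_1}$.

Let $\beta:=\xi^{c_1/2}$. By Lemma~\ref{lemma:poly}, all the $|P_i|$ are at least $\beta$ at both endpoints of the arc, except with probability $C\beta^{1/q}$. If in addition the arc is open and $f$ differs at its endpoints, then $b\geq\min\{\beta,\tau\}\geq\beta\tau$. By Markov's inequality, the probability in part (a) is at most $C\beta^{1/q}+C\beta/\tau\leq C\xi^c/\tau$.

\subsection{Proof of part (b)}

We may assume that $\tau^{1/4}\leq t/4$, since otherwise the bound is trivial. Let $M:=\tau^{-1/4}$ and $w(\theta):=W(x_\theta)$. For a trigonometric polynomial of bounded degree, the supremum of each fixed derivative is at most a constant times the root mean square of the polynomial. By~\eqref{eqn:W-basic}, \eqref{eqn:R0} and Markov's inequality, the following bounds hold for all $\theta$, except with probability $C/M$:
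\[
|Q(x_\theta)-R_0(x_\theta)|\leq M\sqrt\xi\leq\tau^{1/4},\qquad
\Big|\frac{d}{d\theta}Q(x_\theta)\Big|\leq M,\qquad |w''(\theta)|\leq M^2 .
\]
Assume that they hold and that the event in part (b) occurs. Then some $\theta_1$ has $w(\theta_1)<\tau$ and $|Q(x_{\theta_1})|\geq t$. Since $w$ is non-negative on $\R$, Taylor's formula gives $w'(\theta_1)^2\leq2M^2\tau$. On the interval $|\theta-\theta_1|\leq\sqrt\tau/M$ we therefore have
\[
w(\theta)\leq\tau+\sqrt2\,\tau+\tau/2\leq3\tau
\qquad\mbox{and}\qquad
|R_0(x_\theta)|\geq t-\sqrt\tau-\tau^{1/4}\geq t/2 .
\]
It follows that
\[
\int_0^{2\pi}\frac{R_0(x_\theta)^2}{\tau+w(\theta)}\,d\theta\;\geq\;\frac{2\sqrt\tau}{M}\cdot\frac{t^2}{16\tau}\;=\;\frac{t^2}{8\tau^{1/4}} .
\]
By~\eqref{eqn:W-max}, this integral has expectation at most $6\pi\|R_0\|^2\leq C$. Markov's inequality completes the proof.

\section{Proof of Proposition~\ref{prop:quadratic}}\label{sec:proof-quadratic}

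Let $s:=3(k+1)$, so that $r=s+1$. Let $m,u_1,\dots,u_s$ be independent standard Gaussian vectors in $\R^d$. For $a\in\R^s$ with $|a|^2=s$, define
\[
v(a):=\Big(\frac12,\sqrt{\frac3{4s}}\;a\Big)\in\sph^{r-1},\qquad
X(a):=\frac m2+\sqrt{\frac3{4s}}\sum_{i=1}^sa_iu_i .
\]
Fix an orthogonal matrix $O$ with $Oe_1=v(\mathbf 1)$, and set $G:=[m,u_1,\dots,u_s]\,O$. Then $G$ is a standard Gaussian matrix, $GO^Tv(a)=X(a)$, and $x=Ge_1=X(\mathbf 1)$. We have
\[
\langle v(a),v(\mathbf 1)\rangle=\frac14+\frac3{4s}\sum_ia_i .
\]
Hence $O^Tv(\sigma)$ lies on the equator whenever $\sigma\in\{-1,1\}^s$ has exactly $k+1$ entries equal to $1$.

The first lemma finds cubes in any set of positive measure.

\begin{lemma}\label{lemma:cube}
For every measurable $S\subset\R^d$, we have $\Prob[X(\sigma)\in S\mbox{ for all }\sigma\in\{-1,1\}^s]\geq\mu(S)^{4^s}$.
\end{lemma}

\begin{proof}
Write $m=s^{-1/2}\sum_im_i$ with independent standard Gaussian vectors $m_i$, and let $g_{i,\pm}:=\frac12m_i\pm\frac{\sqrt3}2u_i$. Then $X(\sigma)=s^{-1/2}\sum_ig_{i,\sigma_i}$. The pairs $(g_{i,+},g_{i,-})$ are independent of each other, and each is $(-\frac12)$-correlated.

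Let $b_j$ be the probability that $X(\sigma)\in S$ for all $\sigma$ with $\sigma_{j+1}=\dots=\sigma_s=1$. Thus $b_0=\mu(S)$. Condition on all pairs except the $j$-th. For a set $B$ determined by those pairs, the event defining $b_{j-1}$ is $\{g_{j,+}\in B\}$, and the event defining $b_j$ is $\{g_{j,+}\in B,\ g_{j,-}\in B\}$. By Lemma~\ref{lemma:correlated} and Jensen's inequality, $b_j\geq\E[\mu(B)^4]\geq b_{j-1}^4$.
\end{proof}

The second lemma turns a cube into a path.

\begin{lemma}\label{lemma:flip}
Suppose that $|P_j(X(\sigma))-P_j(x)|\leq\beta$ for all $j$ and all $\sigma\in\{-1,1\}^s$. Then there is a continuous curve in $\{|a|^2=s\}$, from $\mathbf 1$ to a sign vector with exactly $k+1$ entries equal to $1$, along which $|P_j(X(a))-P_j(x)|\leq s^2\beta$ for all $j$.
\end{lemma}

\begin{proof}
Since $\deg P_j\leq2$, we can write
\[
P_j(X(a))-P_j(x)=L_j(a)+\sum_{i=1}^sz_{ji}(a_i^2-1),
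\]
where $L_j$ is multilinear of degree at most two. On the cube we have $|L_j|\leq\beta$. The coefficients of $L_j$ are its Fourier coefficients on the cube, so each is at most $\beta$ in absolute value. If $|a|^2=s$, then $\sum_i|a_i|\leq s$, and hence $|L_j(a)|\leq\beta(1+s+s^2/2)\leq s^2\beta$.

Consider the polytope
\[
\Big\{\ell\in\R^s:\ \ell\geq0,\quad\sum_i\ell_i=s,\quad\sum_iz_{ji}(\ell_i-1)=0\ \mbox{ for } j=1,\dots,k\Big\}.
\]
It is bounded, it contains $\mathbf 1$, and it is defined by $k+1$ equations. It therefore has a vertex $\ell^*$ with at most $k+1$ non-zero coordinates. Let $\sigma$ be a sign vector that equals $1$ on exactly $k+1$ coordinates, including the support of $\ell^*$. For $\vartheta\in[0,1]$, define $a_i(\vartheta):=\sqrt{1-\vartheta+\vartheta\ell_i^*}$.

Follow $a(\vartheta)$ from $\vartheta=0$ to $\vartheta=1$, and then follow $(\sigma_ia_i(\vartheta))_i$ from $\vartheta=1$ back to $\vartheta=0$. The two parts meet, because $a_i(1)=0$ whenever $\sigma_i=-1$. Along the whole curve the vector $(a_i^2)_i$ lies in the polytope. Thus $|a|^2=s$ and $P_j(X(a))-P_j(x)=L_j(a)$.
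\end{proof}

We now prove the proposition. By Lemma~\ref{lemma:poly}, we can choose $t_0=\epsilon^C$ so that the set
\[
A:=\{x:\ t_0\leq|P_j(x)|\leq1/t_0\mbox{ for all }j\}
\]
has measure at least $1-\epsilon/2$. Define
\[
\beta:=\frac{t_0}{2s^2},\qquad t:=\frac12\Big(\frac{t_0}2\Big)^k,\qquad
\mu_0:=\frac\epsilon2\Big(\frac{\beta t_0}3\Big)^k,\qquad\lambda:=\mu_0^{4^s}.
\]
Let $A'$ be the set of $x\in A$ for which the conditional probability of a $t$-path is less than $\lambda$. Suppose that $\mu(A')>\epsilon/2$. The box $[-1/t_0,1/t_0]^k$ is covered by at most $(3/(\beta t_0))^k$ boxes of side $\beta$. Hence there is a set $S\subset A'$ with $\mu(S)\geq\mu_0$ on which every $P_j$ varies by at most $\beta$.

By Lemma~\ref{lemma:cube}, all the points $X(\sigma)$ lie in $S$ with probability at least $\lambda$. On this event $x\in S$, and Lemma~\ref{lemma:flip} gives a curve to the equator along which every $|P_j|$ is at least $t_0/2$. This curve is a $t$-path. So
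\[
\Prob[x\in S\mbox{ and $G$ has a $t$-path}]\geq\lambda,
\]
which contradicts $S\subset A'$. We conclude that $(r,t,\lambda)$ is $\epsilon$-good. Both $t$ and $\lambda$ are at least $\epsilon^C$, and a good triple remains good when they are decreased.

\section{Proof of Proposition~\ref{prop:general}}\label{sec:proof-general}

We first prove a statement about a fixed polynomial on the sphere.

\begin{lemma}\label{lemma:components}
Let $r$ be a multiple of $4$, let $F$ be a polynomial of degree at most $D$ on $\R^r$, and let $a>0$. Set $\Omega:=\{u\in\sph^{r-1}:|F(u)|>a\}$. Let $\Omega'$ be the set of $u\in\Omega$ whose connected component in $\Omega$ contains no vector orthogonal to $u$. Then $\nu(\Omega')\leq Ce^{-cr}$.
\end{lemma}

\begin{proof}
We may assume that $r$ is large. Let $\chi:=e^{-c_0r/2}$, and call a component of $\Omega$ \emph{small} if its measure is less than $\chi$. For any component $E$, the set $E\cap\Omega'$ contains no orthogonal pair, so its measure is at most $\chi^2$ by Lemma~\ref{lemma:fr}. At most $1/\chi$ components are not small, and together they contribute at most $\chi$ to $\nu(\Omega')$. It remains to bound the total measure $\psi$ of the small components.

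Fix $2\leq m\leq r$. In orthonormal coordinates, the intersection of $\Omega$ with an $m$-dimensional subspace is the projection of the algebraic set
\[
\{(u,y)\in\R^{m+1}:\ |u|^2=1,\quad y^2(F(u)^2-a^2)=1\}.
\]
By Lemma~\ref{lemma:milnor}, the subspace meets at most $K^m$ components of $\Omega$, where $K:=(4D+4)^2$.

Let $H\in\R^{r\times m}$ be a standard Gaussian matrix, and let $v,v'$ be independent and uniform on $\sph^{m-1}$. Let $\mathcal E$ be the event that $Hv/|Hv|$ and $Hv'/|Hv'|$ lie in the same small component. Each of these points is uniform on $\sph^{r-1}$. Given $H$, they are independent and identically distributed in an $m$-dimensional subspace. The Cauchy--Schwarz and Jensen inequalities therefore give
\[
\Prob[\mathcal E]\geq\psi^2/K^m .
\]

For an upper bound, let $\rho:=\langle v,v'\rangle$. The variable $\sqrt{1-\rho^2}$ has density proportional to $y^{m-2}/\sqrt{1-y^2}$ on $(0,1)$. Rescaling the integral shows that $\Prob[\sqrt{1-\rho^2}\leq\beta]\leq\beta^{m-1}$. Take $\beta:=1/(2K)$ and $\rho_0:=\sqrt{1-\beta^2}$. Given $v$ and $v'$, the vectors $Hv$ and $Hv'$ are $\rho$-correlated. If $|\rho|\leq\rho_0$, we apply Lemma~\ref{lemma:correlated} to the cone over each small component. This bounds the conditional probability of $\mathcal E$ by
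\[
\sum_{E\ \mathrm{small}}\nu(E)^{2/(1+\rho_0)}\leq\chi^{c_2},\qquad\mbox{where }c_2:=\frac{1-\rho_0}{1+\rho_0}.
\]
Combining the bounds, we obtain $\psi^2\leq2K\cdot2^{-m}+K^m\chi^{c_2}$. Choose $m:=\lfloor c_2\log(1/\chi)/\log(2K)\rfloor$. For large $r$ we have $\max\{2,cr\}\leq m\leq r$ and $K^m\chi^{c_2}\leq2^{-m}$. Hence $\psi\leq Ce^{-cr}$.
\end{proof}

Apply the lemma to $F(u)=Q(Gu)$ and $a=2t$. The law of $G$ is invariant under rotations of $\R^r$, so
\[
\Prob[e_1\in\Omega']=\E\,\nu(\Omega')\leq Ce^{-cr}.
\]
If $e_1\notin\Omega$, then $|P_j(x)|\leq(2t)^{1/k}$ for some $j$. By Lemma~\ref{lemma:poly}, this has probability at most $Ct^{1/D}$. The set $\Omega$ is open in the sphere, so its components are path-connected. Thus $G$ has a $t$-path whenever $e_1\in\Omega\setminus\Omega'$.

For $r$ and $t$ as in the proposition, with a large enough constant, $G$ fails to have a $t$-path with probability at most $\epsilon/2$. By Markov's inequality, the conditional probability of failure exceeds $1/2$ only on a set of $x$ of measure at most $\epsilon$.

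\section{Proof of Theorem~\ref{theorem:main}}\label{sec:proof-main}

Let $(r,t,\lambda)$ be the $(\epsilon/4)$-good triple given by Proposition~\ref{prop:quadratic} if $q\leq2$, and by Proposition~\ref{prop:general} otherwise. Let $x$ be a test point, $(x',y')$ a labeled example and $H$ a Gaussian matrix, all independent. Then $G:=[x,x',H]$ is a standard Gaussian matrix.

\paragraph{From paths to chains of edges.}
Let $\Lambda(G)$ be the Lipschitz constant of $u\mapsto Q(Gu)$ on the sphere. The polynomials of degree at most $D$ on $\sph^{r-1}$ form a rotation-invariant space of dimension at most $(r+1)^D$. Hence each such polynomial $F$ satisfies $\sup F^2\leq(r+1)^D\int F^2d\nu$. By Bernstein's inequality on great circles, its Lipschitz constant is at most $D\sup|F|$. Since $\E\,Q(Gu)^2=\|Q\|^2$ for every unit vector $u$, we get $\E\,\Lambda(G)^2\leq C(r+1)^D$.

Choose $\Lambda:=C\sqrt{(r+1)^D/(\epsilon\lambda)}\geq1$ so that $\Prob[\Lambda(G)>\Lambda]\leq\epsilon\lambda/8$. By Markov's inequality, the conditional probability of this event given $x$ is at most $\lambda/2$, outside a set of measure $\epsilon/4$. So for all $x$ outside a set of measure $\epsilon/2$,
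\begin{align}\label{eqn:path-lip}
\Prob[\,G\mbox{ has a $t$-path and }\Lambda(G)\leq\Lambda\mid x\,]\geq\lambda/2 .
\end{align}
Set
\[
h:=\frac t{5\Lambda}\qquad\mbox{and}\qquad\kappa:=\frac\lambda2\Big(\frac h5\Big)^r .
\]

Let $O$ be a uniformly random orthogonal matrix that fixes $e_1$. Given $x$, the matrices $G$ and $GO$ have the same law. If $G$ has a $t$-path ending at $v$, then $GO$ has a $t$-path ending at $O^Tv$, which is uniform on the equator. The equator is covered by $(5/h)^r$ caps of radius $h$, so $O^Tv$ is within $h$ of $e_2$ with probability at least $(h/5)^r$. Thus, for every $x$ satisfying~\eqref{eqn:path-lip}, the following event has conditional probability at least $\kappa$: we have $\Lambda(G)\leq\Lambda$, and $G$ has a $t$-path that ends within $h$ of $e_2$.

On this event, extend the path to $e_2$ by a geodesic. Pick points on the extended path with consecutive distances at most $h$, and replace each by a nearest net point. This gives a chain of edges from $e_1$ to $e_2$, every point of which is within $5h$ of the original path. Along the chain, $|Q(Gu)|\geq2t-5\Lambda h=t$. Let $\mathcal C$ be the event that some chain of edges from $e_1$ to $e_2$ has $|Q(Gu)|\geq t$ throughout. We have shown that
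\begin{align}\label{eqn:chain}
\Prob[\mathcal C\mid x]\geq\kappa\qquad\mbox{for all $x$ outside a set of measure $\epsilon/2$.}
\end{align}

\paragraph{Choice of the barrier.}
Let $N\leq(Cr/h)^{2r}$ be the number of edges. With the constants of Theorem~\ref{theorem:barrier}, choose $\tau\leq1/2$ and then $\xi\leq\tau$ as large as possible subject to
\[
\frac{CN\tau^{1/4}}{t^2}\leq\frac{\epsilon\kappa}{48},\qquad
\frac{CN\xi^c}{\tau}\leq\frac{\epsilon\kappa}{48},\qquad
\frac{\xi^2}4\leq\frac{\epsilon\kappa}{48}.
\]
In both cases of the theorem, $t$, $\lambda$ and $h/r$ are at least $\epsilon^C$. Hence $N$, $1/\kappa$, $1/\tau$ and $1/\xi$ are all at most $(1/\epsilon)^{Cr}$. If the constant in~\eqref{eqn:T} is large enough, the noise rate is therefore at most $\xi^2/4$. The conclusions of Theorem~\ref{theorem:barrier} then hold with probability at least $1-\delta/2$, and we fix a polynomial $W$ for which they do.

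Let $\mathcal B$ be the event that at least one of the following occurs:
\begin{enumerate}[(i)]
\item the image of some edge is not open, although $|Q|\geq t$ on all of it;
\item the image of some edge is open, and $f$ differs at its endpoints;
\item $y'\neq f(x')$.
\end{enumerate}
The image of each edge is a Gaussian arc, so a union bound gives $\Prob[\mathcal B]\leq\epsilon\kappa/16$. By Markov's inequality,
\begin{align}\label{eqn:bad}
\Prob[\mathcal B\mid x]\leq\kappa/4\qquad\mbox{for all $x$ outside a set of measure $\epsilon/4$.}
\end{align}

\paragraph{The vote.}
Outside $\mathcal B$, the event $\mathcal C$ implies $\mathrm{Link}(G)=1$, and $\mathrm{Link}(G)=1$ implies $y'=f(x)$. Define the score $\pi(x):=\E[y'\,\mathrm{Link}(G)\mid x]$. For every $x$ satisfying~\eqref{eqn:chain} and~\eqref{eqn:bad},
\[
f(x)=1\ \Longrightarrow\ \pi(x)\geq3\kappa/4,\qquad\qquad f(x)=0\ \Longrightarrow\ \pi(x)\leq\kappa/4 .
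\]
The average in Algorithm~\ref{alg:link} is a mean of $n$ independent bounded variables with expectation $\pi(x)$. Take $n:=\lceil C\kappa^{-2}\log(1/(\epsilon\delta))\rceil$. By Hoeffding's inequality, for each $x$ the average differs from $\pi(x)$ by $\kappa/4$ or more with probability at most $\epsilon\delta/8$. By Markov's inequality, with probability at least $1-\delta/2$ the set of such $x$ has measure at most $\epsilon/4$.

The classifier $\fhat$ is therefore correct outside a set of measure $\epsilon/2+\epsilon/4+\epsilon/4=\epsilon$. Training costs one run of Algorithm~\ref{alg:barrier} and $n$ further examples. Evaluating $\fhat$ costs at most $nN$ edge tests, each taking time $C(d+1)^{O(D)}$. The total is $(d+1)^{O(D)}(1/\epsilon)^{Cr}\log(1/\delta)$. Since $r=3k+4$ for $q\leq2$ and $r\leq C\log(1/\epsilon)$ in general, this is the claimed bound.

\section{Proof of Corollary~\ref{coro:flip}}\label{sec:proof-flip}

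Replace each label $y$ by $\widetilde y:=(y-\eta)/(1-2\eta)$. Then $\E[\widetilde y\mid x]=f(x)$ and $|\widetilde y|\leq(1-2\eta)^{-1}$. The labels enter the algorithm only through the Hermite coefficients in Algorithm~\ref{alg:barrier} and the vote in Algorithm~\ref{alg:link}. With the new labels, these have the same expectations as in the noiseless case. The second moments and the squared range grow by a factor of at most $(1-2\eta)^{-2}$. Multiplying both sample sizes by this factor restores the accuracy of the estimates, and the rest of the proof of Theorem~\ref{theorem:main} is unchanged.

\end{document}
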